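\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Estimating Hitting Times Without Meeting Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hitting time from $u$ to $v$ measures how far apart two vertices are for a
random walk. Haris, Spaeh, Dragazis and Tsourakakis showed that it can be
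estimated by running walks from $u$ and $v$ until they meet. Their analysis uses
a Markov chain Chernoff bound on a product graph, a matching argument, and a
spectral expansion of the Laplacian pseudo-inverse.

We give an elementary proof of their main theorem in which the walks never
interact. We run walks of a fixed length and count their visits to $v$. One
telescoping identity bounds both the bias and the variance, and Chebyshev's
inequality is the only tail bound needed. The proof also removes the factor
$\|\pi\|_2^{-6}$ from the runtime, where $\pi$ is the stationary distribution.
On a regular graph with $n$ vertices this factor is $n^3$.
\end{abstract}

\section{Introduction}

Random walks are a common way to measure proximity in a network, for instance in
nearest-neighbor search \citep{sarkar}. When the network is large, one would
like to answer a question about two vertices by exploring only a small part of
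it.

The quantity considered here is the \emph{hitting time} $H_G(u,v)$, the mean time
at which a simple random walk from $u$ first arrives at $v$. The main theorem of
\citet[Theorem~3.1]{haris} states that there is an algorithm which estimates it
within additive error $\varepsilon$, with probability at least $1-2/n$, in time
\begin{equation}\label{eq:original}
O\left(\frac{\tmix^3}{\|\pi\|_2^6\,\pi(v)^2\,\varepsilon^2}\,
\log^3\frac{n}{\pi(u)\pi(v)}\right).
\end{equation}
Here $n$ is the number of vertices, $\pi$ is the stationary distribution, and
$\tmix$ is the mixing time.

Their algorithm starts two populations of walks, at $u$ and at $v$, and cancels
pairs that meet. Its analysis has four parts. The Chernoff bound of
\citet{chung}, applied to the Kronecker product $G\times G$, bounds the meeting
time. An online matching argument shows that all walks get cancelled. The
pseudo-inverse formula of \citet{cohen} is expanded spectrally into a series,
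which is then stopped at the meeting time. Hoeffding's inequality bounds the
sampling error.

In this paper we prove the theorem without any of these steps. Two walks can take
far longer to meet than to forget where they started, and only the forgetting is
needed. We therefore stop each walk after $O(\log n)$ mixing times. The
first-step equation for the hitting time gives the resulting bias exactly, and
the same formula bounds the variance.

\paragraph{Related work}
The closest work is that of \citet{haris}. Besides the meeting-time algorithm,
their Section~4 adapts the spectral cutoff of \citet{peng21} to hitting times.
That algorithm also has a fixed horizon, but it draws fresh walks for each term
of the series, and its runtime is quartic in the horizon. The idea of collecting
all the terms from one walk appears in the effective resistance estimator of
\citet{yang}, whose analysis uses eigenvalues together with Hoeffding and
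empirical Bernstein bounds. Our estimator is its hitting-time analogue. More
recently, \citet{peng26} used truncated walks to maintain commute times in
dynamic graphs, and \citet{cui} determined the query complexity of effective
resistance up to logarithmic factors.

The tools we use are classical, and we prove what we need of them.
Lemma~\ref{lem:identity} is the finite-time form of the fundamental matrix
formula for hitting times; see \citet{kemeny} and \citet[Section~2.2]{aldous}.
Inequality~\eqref{eq:contract} is Dobrushin's contraction principle
\citep[see][Chapter~4]{levin}. Controlling the fluctuations of a sum along a
Markov chain by a bounded solution of the Poisson equation is a standard device,
used for example by \citet{glynn}. The median trick appears in \citet{jerrum}.
Our contribution is to show that these elementary steps already give the theorem,
including its logarithmic factor.

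\paragraph{Our Results}
\begin{enumerate}
\item We give a self-contained proof of \eqref{eq:original}, with the smaller
runtime $O(\tmix^3\log^3 n/(\pi(v)^2\varepsilon^2))$ and failure probability at
most $1/n^2$ (Theorem~\ref{thm:main}).
\item We deduce the effective resistance corollary of \citet{haris}, with the
same saving (Corollary~\ref{cor:resistance}).
\end{enumerate}

\section{Preliminaries}

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices and $m$
edges, whose simple random walk $(X_t)_{t\ge0}$ is aperiodic. We write $P$ for
the transition matrix and $\pi(x)=\deg(x)/2m$ for the stationary distribution.
A subscript, as in $\E_x$ or $\Var_x$, gives the starting vertex. Functions on
$V$ are column vectors, so $(P^tf)(x)=\E_x[f(X_t)]$, and $\mathbf e_v$ is the
indicator of $v$.

\begin{definition}[Mixing Time]
Fix any threshold $\eta\in(0,1/4]$. The \textbf{mixing time} $\tmix$ is the least
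$t$ such that $\|P^t(x,\cdot)-\pi\|_{TV}\le\eta$ for all $x\in V$.
\end{definition}

This includes the thresholds $\eta\le1/8$ used by \citet[Theorem~A.2]{haris}.
Since $n\ge2$, we have $\tmix\ge1$.

\begin{definition}[Hitting Time]
The \textbf{hitting time} from $u$ to $v$ is
$H_G(u,v)=\E_u[\min\{t\ge0:X_t=v\}]$. It is finite because $G$ is finite and
connected.
\end{definition}

\begin{definition}[Oscillation]
The \textbf{oscillation} of $f:V\to\mathbb R$ is $\osc(f)=\max f-\min f$.
\end{definition}

If $f$ takes values in $[0,1]$, then every entry of $P^{\tmix}f$ is within $1/4$
of $\sum_x\pi(x)f(x)$. Shifting and scaling gives, for every $f$,
\begin{equation}\label{eq:contract}
\osc(P^{\tmix}f)\le\tfrac12\osc(f).
\end{equation}
This is the only property of the mixing time that we use.

As in \citet{haris}, the algorithm has access to $G$ and knows $n$, $m$ and
$\tmix$. A walk step or an arithmetic operation costs unit time. All runtime
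bounds, including \eqref{eq:original}, are read as allowing the constant time
needed to return an answer.

\section{A Visit Counting Perspective}

A walk from $v$ has a head start over a walk from $u$ in collecting visits to
$v$, and the size of that head start determines $H_G(u,v)$. Fix the target $v$
and define
\[
h(x)=H_G(x,v),\qquad
Z_t=\frac{|\{0\le s<t:X_s=v\}|}{\pi(v)},\qquad
g_t(x)=\E_x[Z_t],\qquad
B=\frac{\tmix}{\pi(v)}.
\]
Algorithm~\ref{alg:visits} estimates $g_L(v)-g_L(u)$ for a suitable length $L$,
after disposing of very large and very small values of $\varepsilon$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Estimating the Hitting Time via Visit Counts}\label{alg:visits}
\KwIn{Graph $G$, vertices $u,v$, mixing time $\tmix$, accuracy $\varepsilon>0$}
\KwOut{An estimate $\widetilde H$ of $H_G(u,v)$}
$\rho\gets B/\varepsilon$\;
\lIf{$\rho\le1$}{\Return $B$}
\lIf{$\rho>n^2$}{\Return $H_G(u,v)$, computed by Gaussian elimination}
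$k\gets\lceil\log_2(4\rho)\rceil$,\quad $L\gets k\,\tmix$,\quad
$r\gets\lceil1024\,k\rho^2\rceil$,\quad $q\gets2\lceil\log_2n\rceil+1$\;
\For{$j=1,\dots,q$}{
  Run $r$ walks from $v$ and $r$ walks from $u$, all independent and of length $L$\;
  $A_j\gets(\text{average of $Z_L$ from $v$})-(\text{average of $Z_L$ from $u$})$\;
}
\Return the median of $A_1,\dots,A_q$\;
\end{algorithm}

The analysis rests on an exact formula for the expected count.

\begin{lemma}\label{lem:identity}
For every $t\ge0$,
\begin{equation}\label{eq:identity}
g_t=t\mathbf 1-h+P^th.
\end{equation}
\end{lemma}

\begin{proof}
Conditioning on the first step shows that $h-Ph$ equals $1$ at every vertex other
than $v$. Its mean under $\pi$ is zero, because $\pi P=\pi$. These two facts
determine its value at $v$, and give
\[
h-Ph=\mathbf 1-\frac{\mathbf e_v}{\pi(v)}.
\]
Apply $P^s$ and sum over $0\le s<t$. The left side telescopes to $h-P^th$, and
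the right side becomes $t\mathbf 1-g_t$.
\end{proof}

We first use this formula to bound the hitting time and the bias.

\begin{lemma}\label{lem:bias}
We have $0\le h\le2B$. Moreover, if $L=k\,\tmix$ for an integer $k\ge1$, then
\[
\bigl|g_L(v)-g_L(u)-H_G(u,v)\bigr|\le2^{1-k}B.
\]
\end{lemma}

\begin{proof}
Take $t=\tmix$ in \eqref{eq:identity}. Since $0\le g_{\tmix}\le B$,
inequality~\eqref{eq:contract} gives
\[
\osc(h)\le\osc(g_{\tmix})+\osc(P^{\tmix}h)\le B+\tfrac12\osc(h).
\]
Thus $\osc(h)\le2B$, and the first claim follows from $\min h=h(v)=0$. Now take
$t=L$ in \eqref{eq:identity} and apply \eqref{eq:contract} $k$ times:
\[
\bigl|g_L(v)-g_L(u)-h(u)\bigr|
=\bigl|(P^Lh)(v)-(P^Lh)(u)\bigr|
\le2^{-k}\osc(h)\le2^{1-k}B.\qedhere
\]
\end{proof}

The same formula shows that a visit to $v$ has a bounded effect on the expected
number of later visits. This bounds the variance.

\begin{lemma}\label{lem:variance}
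If $L=k\,\tmix$, then $\Var_x(Z_L)\le8kB^2$ for every $x\in V$.
\end{lemma}

\begin{proof}
Both $h$ and $P^th$ take values in $[0,2B]$, so \eqref{eq:identity} gives
$\osc(g_t)\le4B$ for all $t$. Let $I_s=\mathbf e_v(X_s)/\pi(v)$ and
$R_s=I_s+\dots+I_{L-1}$. The Markov property gives
$\E_x[R_s\mid X_s]=g_{L-s}(X_s)$. As $I_s$ vanishes unless $X_s=v$,
\[
\Cov_x(I_s,R_s)=\E_x[I_s]\,\Bigl(g_{L-s}(v)-\E_x[g_{L-s}(X_s)]\Bigr)
\le\frac{4B}{\pi(v)}.
\]
Expanding the variance of $Z_L=\sum_{s<L}I_s$, we obtain
\[
\Var_x(Z_L)=2\sum_{s<L}\Cov_x(I_s,R_s)-\sum_{s<L}\Var_x(I_s)
\le\frac{8LB}{\pi(v)}=8kB^2.\qedhere
\]
\end{proof}

The two bounds give the theorem.

\begin{theorem}\label{thm:main}
For all $u,v\in V$ and $\varepsilon>0$, the output of Algorithm~\ref{alg:visits}
satisfies $|\widetilde H-H_G(u,v)|\le\varepsilon$ with probability at least
$1-1/n^2$. Its worst-case runtime is
\[
O\left(\frac{\tmix^3}{\pi(v)^2\,\varepsilon^2}\,\log^3n\right).
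\]
In particular, it succeeds with probability at least $1-2/n$ within the time
bound \eqref{eq:original}.
\end{theorem}

\begin{proof}
The claimed runtime is $O(\tmix\,\rho^2\log^3n)$. If $\rho\le1$, the algorithm
returns at once, with error $|B-h(u)|\le B\le\varepsilon$ by
Lemma~\ref{lem:bias}. If $\rho>n^2$, it solves the linear system $h(v)=0$,
$h(x)=1+(Ph)(x)$ for $x\ne v$. The solution is unique by the maximum principle,
and finding it takes $O(n^3)=O(\rho^2)$ time.

Now let $1<\rho\le n^2$. Lemmas~\ref{lem:bias} and~\ref{lem:variance} give
\[
\bigl|\E[A_j]-H_G(u,v)\bigr|\le2^{1-k}B\le\frac\varepsilon2,
\qquad
\Var(A_j)\le\frac{16kB^2}{r}\le\frac{\varepsilon^2}{64}.
\]
By Chebyshev's inequality, $A_j$ has error greater than $\varepsilon$ with
probability at most $1/16$. If the median has such an error, then so do more than
half of the $A_j$. By independence and a union bound over subsets of
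$\{1,\dots,q\}$, this has probability at most
$2^q\,16^{-q/2}=2^{-q}\le1/n^2$. The runtime is
$O(qrL)=O(\tmix\,\rho^2k^2\log n)$, and $k=O(\log n)$ because $\rho\le n^2$.

The last assertion holds because $\|\pi\|_2\le1$ and $\pi(u)\pi(v)\le1$.
\end{proof}

\begin{remark}
The exact solve gives up no locality in comparison with \citet{haris}. Their
Algorithm~1 starts at least $\rho^2$ walks, which is more than $n^4$ when
$\rho>n^2$.
\end{remark}

\begin{remark}
Lemma~\ref{lem:variance} is needed only for the exponent of the logarithm. Using
the trivial bound $0\le Z_L\le kB$ in its place, with either Chebyshev's or
Hoeffding's inequality, gives $\log^4n$. That would fall short of
\eqref{eq:original} on graphs where $\|\pi\|_2$ is bounded away from zero.
\end{remark}

\subsection{Effective Resistance Calculation}

The effective resistance is
$R_{\mathrm{eff}}(u,v)=(H_G(u,v)+H_G(v,u))/2m$, so two calls to the algorithm
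estimate it. The following statement implies Corollary~3.1 of \citet{haris}.
Comparable bounds in terms of the spectral gap are already known
\citep{yang,cui}.

\begin{corollary}\label{cor:resistance}
Let $\mu=\min\{\pi(u),\pi(v)\}$. One can estimate $R_{\mathrm{eff}}(u,v)$ within
additive error $\varepsilon$, with probability at least $1-1/n$, in time
\[
O\left(\frac{\tmix^3}{\mu^2\,\varepsilon^2\,m^2}\,\log^3n\right).
\]
\end{corollary}

\begin{proof}
Estimate both hitting times to accuracy $\varepsilon m$ by
Theorem~\ref{thm:main}, add the results, and divide by $2m$. The error exceeds
$\varepsilon$ with probability at most $2/n^2\le1/n$.
\end{proof}

\section*{Limitations}

The theorem of \citet{haris} asserts that an algorithm exists, and we prove it
with a different algorithm. We do not analyze their meeting-time estimator or
compare with it experimentally. Our estimator has a truncation bias, and its
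constants are not optimized. Like theirs, it takes the mixing time as input; any
integer upper bound can be used in its place, at the corresponding cost.

\section{Conclusion}

The first-step equation and the contraction \eqref{eq:contract} suffice to
estimate hitting times within the bound of \citet{haris}. They also show that the
dependence of that bound on $\|\pi\|_2$ is unnecessary. A natural next question
is whether the factor $\log^3n$ can be reduced to a single logarithm.

\begin{thebibliography}{99}

\bibitem[Aldous and Fill(2002)]{aldous}
D.~Aldous and J.~A. Fill.
\emph{Reversible Markov Chains and Random Walks on Graphs}.
Unfinished monograph, 2002; recompiled 2014.

\bibitem[Chung et~al.(2012)]{chung}
K.-M. Chung, H.~Lam, Z.~Liu, and M.~Mitzenmacher.
Chernoff--Hoeffding bounds for Markov chains: Generalized and simplified.
In \emph{STACS}, pages 124--135, 2012.

\bibitem[Cohen et~al.(2016)]{cohen}
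M.~B. Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~Sidford, and A.~Vladu.
Faster algorithms for computing the stationary distribution, simulating random
walks, and more. In \emph{FOCS}, pages 583--592, 2016.

\bibitem[Cui et~al.(2026)]{cui}
G.~Cui, Z.~Wei, and M.~Yang.
Revisiting local push: Faster algorithms and optimal query complexity for
PageRank and effective resistance. arXiv:2609.12076, 2026.

\bibitem[Glynn and Ormoneit(2002)]{glynn}
P.~W. Glynn and D.~Ormoneit.
Hoeffding's inequality for uniformly ergodic Markov chains.
\emph{Statistics \& Probability Letters}, 56(2):143--146, 2002.

\bibitem[Haris et~al.(2025)]{haris}
T.~Haris, F.~Spaeh, S.~Dragazis, and C.~Tsourakakis.
Estimating hitting times locally at scale.
In \emph{NeurIPS}, 2025. arXiv:2511.04343.

\bibitem[Jerrum et~al.(1986)]{jerrum}
M.~R. Jerrum, L.~G. Valiant, and V.~V. Vazirani.
Random generation of combinatorial structures from a uniform distribution.
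\emph{Theoretical Computer Science}, 43:169--188, 1986.

\bibitem[Kemeny and Snell(1960)]{kemeny}
J.~G. Kemeny and J.~L. Snell.
\emph{Finite Markov Chains}. Van Nostrand, 1960.

\bibitem[Levin and Peres(2017)]{levin}
D.~A. Levin and Y.~Peres.
\emph{Markov Chains and Mixing Times}. Second edition, American Mathematical
Society, 2017.

\bibitem[Peng et~al.(2021)]{peng21}
P.~Peng, D.~Lopatta, Y.~Yoshida, and G.~Goranci.
Local algorithms for estimating effective resistance.
In \emph{KDD}, pages 1329--1338, 2021.

\bibitem[Peng et~al.(2026)]{peng26}
R.~Peng, S.~Sachdeva, J.~Yang, and Y.~Zhao.
Fully dynamic random-walk quantities on undirected expanders and
$\kappa$-uniform directed graphs. arXiv:2610.17712, 2026.

\bibitem[Sarkar and Moore(2007)]{sarkar}
P.~Sarkar and A.~Moore.
A tractable approach to finding closest truncated-commute-time neighbors in large
graphs. In \emph{UAI}, 2007. arXiv:1206.5259.

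\bibitem[Yang and Tang(2023)]{yang}
R.~Yang and J.~Tang.
Efficient estimation of pairwise effective resistance.
\emph{Proceedings of the ACM on Management of Data}, 1(1), Article~16, 2023.
arXiv:2312.06123.

\end{thebibliography}

\end{document}
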